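# A SHORT PROOF OF THE WONG–SHEN INEQUALITY FOR LIKELIHOOD RATIOS

Claude

*Autonomous unpublished manuscript*

Consider $n$ independent observations from a density $p_0$, and a class of densities whose bracketing Hellinger entropy satisfies an integral condition at level $\varepsilon$. Wong and Shen (1995) proved that, except with probability $4\exp(-c_2n\varepsilon^2)$, all members of the class at Hellinger distance at least $\varepsilon$ from $p_0$ have likelihood ratio below $\exp(-c_1n\varepsilon^2)$. We give a short, self-contained proof of this theorem and of its local entropy version, with better constants. The proof chains along decreasing upper brackets. Every link is then nonpositive, so its second moment alone controls its upper tail. No truncation, Bernstein moment condition or empirical process theorem is used.

*AMS subject classifications.* Primary 62G20; secondary 60E15.

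*Key words and phrases.* Likelihood ratio, Hellinger distance, bracketing, chaining, sieve.

## 1. Introduction.

Suppose that $Y_1,\ldots,Y_n$ are drawn independently from a density $p_0$ with respect to a measure $\mu$. Let $\mathscr F_n$ be any class of $\mu$-densities, not necessarily containing $p_0$. For nonnegative integrable functions, write

$$d(f_1,f_2)=\left[\int\big(f_1^{1/2}-f_2^{1/2}\big)^2\,d\mu\right]^{1/2}$$

for the Hellinger distance. A $u$-bracket is a set $\{f: L\le f\le U\}$ with $0\le L\le U$ and $d(L,U)\le u$. The bracketing entropy $H(u,\mathscr F_n)$ is the logarithm of the least number of $u$-brackets that cover $\mathscr F_n$. It is nonincreasing in $u$. For an empty class, we take the entropy and the supremum of the likelihood ratios to be zero.

The main theorem of Wong and Shen (1995, Theorem 1) provides universal positive constants $c_1,\ldots,c_4$ such that, for every $\varepsilon>0$, the condition

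$$\int_{\varepsilon^2/2^8}^{\sqrt2\,\varepsilon}H^{1/2}(u/c_3,\mathscr F_n)\,du\le c_4n^{1/2}\varepsilon^2 \tag{1.1}$$

implies

$$P^*\left(\sup_{\{p\in\mathscr F_n:\ d(p,p_0)\ge\varepsilon\}}\ \prod_{i=1}^n\frac{p(Y_i)}{p_0(Y_i)}\ge\exp(-c_1n\varepsilon^2)\right)\le4\exp(-c_2n\varepsilon^2). \tag{1.2}$$

Here $P^*$ is outer probability. We will derive this theorem from a union bound and the two familiar forms of Markov's inequality in the next lemma. For a function $g$, put

$$Eg=\int gp_0\,d\mu,\qquad \|g\|=(Eg^2)^{1/2},\qquad E_ng=\frac1n\sum_{i=1}^ng(Y_i).$$

**LEMMA 1.** *Let $x>0$ and $\sigma>0$.*

(i) *If $w>0$ and $Ew<\infty$, then with probability at least $1-e^{-x}$,*

$$E_n\log w\le Ew-1+x/n.$$

(ii) *If $g\le0$ and $\|g\|\le\sigma$, then with probability at least $1-e^{-x}$,*

$$E_ng\le Eg+\sigma(2x/n)^{1/2}.$$

**PROOF.** The product $\prod_iw(Y_i)$ has mean $(Ew)^n\le\exp(n(Ew-1))$, so Markov's inequality gives (i).

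Since $e^z\le1+z+z^2/2$ for $z\le0$, we have $Ee^{\lambda g}-1\le\lambda Eg+\lambda^2\sigma^2/2$ for $\lambda>0$. Part (i) with $w=e^{\lambda g}$ gives $E_ng\le Eg+\lambda\sigma^2/2+x/(n\lambda)$ with the required probability. Take $\lambda=(2x/n)^{1/2}/\sigma$. □

The earlier proofs known to us have three stages.

First, the log-likelihood ratios are modified and shown to satisfy Bernstein's moment condition. Wong and Shen do this by truncating from below, and their Lemmas 2–6 develop the properties of the truncated ratios. The shorter textbook route replaces $p$ by $(p+p_0)/2$; see Birgé and Massart (1993), van der Vaart and Wellner (1996, Section 3.4) and van de Geer (2000, Chapter 7). Kaji (2026) is a recent study of such moment bounds.

Second, one applies a maximal inequality under bracketing. This is the hard stage. It rests on the adaptive truncation argument of Ossiander (1987), in which the chain is stopped, at each sample point, when a bracket first becomes too wide. Wong and Shen refer for this argument to Theorem 3 of Shen and Wong (1994). The streamlined treatments of Pollard (2002) and van de Geer and Lederer (2013) also use adaptive truncation.

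Third, the class is cut into Hellinger shells and the resulting bounds are added.

Our observation is that the links of a *decreasing* chain of upper brackets are nonpositive, and that (1.2) requires only their upper tails. Lemma 1(ii) therefore applies to each link as it stands, and adaptive truncation can be dropped. Lemma 1(i) handles the first term of the chain, so there is no Bernstein condition to verify. Finally, the deviation terms in these bounds do not depend on $d(p,p_0)$, so (1.2) follows from (1.1) without shells.

The individual ingredients are known. Lemma 1(ii) is the lower tail inequality for sums of nonnegative variables; see Maurer (2003). Running minima of upper brackets, and the summation of their entropies, are standard parts of Ossiander's method; see Section 6 of van de Geer and Lederer (2013). Our function $r_p$ below is a square root variant of the averaging device of Birgé and Massart. The closest earlier argument is that of Shen and Wong (1994), who already use one-sided bounds within Ossiander's scheme. We have not found in the literature the observation that the sign of the links makes truncation unnecessary.

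In Section 2, we construct the chain and bound its expected values. In Section 3, we prove the inequality and its local entropy version. Section 4 recalls how bounds for maximum likelihood estimators follow. The separate results of Wong and Shen on Kullback–Leibler numbers and minimax rates are not considered here.

## 2. Decreasing chains of upper brackets.

This section involves no randomness. All ratios are taken on the set $\{p_0>0\}$, which contains the observations almost surely. For a nonnegative integrable $f$, let

$$r_f=\tfrac12\big(1+(f/p_0)^{1/2}\big).$$

Then $r_f\ge1/2$, $r_f$ increases with $f$, and $r_{p_0}=1$. Moreover, for any density $p$,

$$p/p_0\le r_p^4,\qquad Er_p=1-\tfrac14d^2(p,p_0),\qquad \|r_f-r_p\|\le\tfrac12d(f,p). \tag{2.1}$$

The first relation is the arithmetic–geometric mean inequality. The other two follow from the definition of $d$.

### 2.1. *Construction of the chain.*

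Fix $\delta_0>0$ and an integer $K\ge0$. Put $\delta_k=2^{-k}\delta_0$ and $H_k=H(\delta_k,\mathscr F_n)$, and suppose that $H_0,\ldots,H_K$ are finite. For each $k\le K$, fix a cover of $\mathscr F_n$ by $\exp(H_k)$ $\delta_k$-brackets.

Given $p\in\mathscr F_n$, select from the $k$th cover a bracket containing $p$, and call its upper function $U_k$. Suppressing the dependence on $p$, define

$$w_k=\min_{0\le j\le k}r_{U_j}\quad(0\le k\le K),\qquad g_k=\log\frac{w_k}{w_{k-1}}\quad(1\le k\le K).$$

Since $r_p\le w_k\le r_{U_k}$ and $d(U_k,p)\le\delta_k$, we have

$$w_0\ge w_1\ge\cdots\ge w_K\ge r_p\ge\tfrac12,\qquad \|w_k-r_p\|\le\tfrac12\delta_k. \tag{2.2}$$

In particular, by (2.1),

$$\frac14\log\frac p{p_0}\le\log w_K=\log w_0+\sum_{k=1}^Kg_k. \tag{2.3}$$

The logarithm has Lipschitz constant 2 on $[1/2,\infty)$, so $|g_k|\le2(w_{k-1}-r_p)$. Hence

$$g_k\le0,\qquad \|g_k\|\le\delta_{k-1}=2\delta_k. \tag{2.4}$$

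As $p$ ranges over $\mathscr F_n$, there are at most $\exp(H_0)$ different functions $w_0$, and at most $\exp(H_0+\cdots+H_k)$ different functions $g_k$.

### 2.2. *The mean of the chain.*

The mean of $w_0$ may exceed that of $r_p$ by an amount of order $\delta_0$. The next lemma shows that the negative means of the links cancel this excess to first order.

**LEMMA 2.** *For $p\in\mathscr F_n$ and $h=d(p,p_0)$,*

$$4\left(Ew_0-1+\sum_{k=1}^KEg_k\right)\le-h^2+2\delta_K+\delta_0(\delta_0+h).$$

**PROOF.** For $z>0$ we have $\log z\le z-1$ and $1-1/z\le z-1$. Since $w_0\ge w_K$, these give

$$\begin{aligned}
w_0-1+\log(w_K/w_0)&\le w_0-2+w_K/w_0\\
&=w_K-1+(w_0-w_K)(1-1/w_0)\\
&\le w_K-1+(w_0-w_K)(w_0-1).
\end{aligned}$$

By (2.1) and (2.2),

$$Ew_K-1\le-\tfrac14h^2+\tfrac12\delta_K,\qquad \|w_0-w_K\|\le\tfrac12\delta_0,\qquad \|w_0-1\|\le\tfrac12(\delta_0+h).$$

Take expectations in the first display and apply the Cauchy–Schwarz inequality to the product. □

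## 3. The uniform inequality for likelihood ratios.

The Wong–Shen theorem will be obtained with $c_1=2/3$, $c_2=2^{-12}$, $c_3=1$ and $c_4=2^{-10}$, and with the factor 4 in (1.2) reduced to 2.

**THEOREM 1.** *Let $\mathscr F_n$ be any class of densities and let $\varepsilon>0$. If*

$$\int_{\varepsilon^2/2^8}^{\sqrt2\,\varepsilon}H^{1/2}(u,\mathscr F_n)\,du\le2^{-10}n^{1/2}\varepsilon^2, \tag{3.1}$$

*then*

$$P^*\left(\sup_{\{p\in\mathscr F_n:\ d(p,p_0)\ge\varepsilon\}}\ \prod_{i=1}^n\frac{p(Y_i)}{p_0(Y_i)}\ge\exp\left(-\tfrac23n\varepsilon^2\right)\right)\le2\exp\big(-2^{-12}n\varepsilon^2\big). \tag{3.2}$$

**PROOF.** Put $t=2^{-12}n\varepsilon^2$. We may assume that $e^t\ge2$, since otherwise the bound exceeds 1. We may also assume that the supremum is over a nonempty set, so that $\varepsilon\le\sqrt2$.

Take $\delta_0=\varepsilon/8$, and choose $K\ge0$ with $\varepsilon^2/128\le\delta_K<\varepsilon^2/64$. By the monotonicity of $H$ and (3.1),

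$$\sum_{k=0}^K\delta_kH_k^{1/2}\le2\int_{\delta_K/2}^{\delta_0}H^{1/2}(u,\mathscr F_n)\,du\le2^{-9}n^{1/2}\varepsilon^2. \tag{3.3}$$

Thus $H_0,\ldots,H_K$ are finite and Section 2 applies. The term $k=0$ in (3.3) shows that $H_0\le t$.

Let $x_k=\sum_{j=0}^k(H_j+t)$. Apply Lemma 1(i) with $x=x_0$ to each possible $w_0$. Using (2.4), apply Lemma 1(ii) with $x=x_k$ and $\sigma=2\delta_k$ to each possible $g_k$. These finitely many inequalities all hold outside an event of probability at most

$$\sum_{k=0}^K\exp(H_0+\cdots+H_k-x_k)=\sum_{k=0}^Ke^{-(k+1)t}\le2e^{-t}.$$

Outside that event, (2.3) gives, for all $p\in\mathscr F_n$ simultaneously,

$$\frac14E_n\log\frac p{p_0}\le Ew_0-1+\sum_{k=1}^KEg_k+R, \tag{3.4}$$

where

$$R=\frac{x_0}n+\frac{2\sqrt2}{n^{1/2}}\sum_{k=1}^K\delta_kx_k^{1/2}.$$

To bound $R$, use $x_k^{1/2}\le\sum_{j\le k}(H_j^{1/2}+t^{1/2})$ and $\sum_{k\ge j}\delta_k=2\delta_j$. Together with (3.3), these give

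$$\sum_{k=1}^K\delta_kx_k^{1/2}\le2\sum_{j=0}^K\delta_j\big(H_j^{1/2}+t^{1/2}\big)\le2\big(2^{-9}+2^{-8}\big)n^{1/2}\varepsilon^2=\tfrac3{256}n^{1/2}\varepsilon^2.$$

Since $x_0\le2t$ and $2\sqrt2<3$, it follows that $4R\le(2^{-9}+\frac9{64})\varepsilon^2\le\frac{10}{64}\varepsilon^2$.

Now let $h=d(p,p_0)\ge\varepsilon$. Then $\delta_0\le h/8$ and $\delta_K\le h^2/64$, so (3.4) and Lemma 2 yield

$$E_n\log\frac p{p_0}\le\left(-1+\frac2{64}+\frac9{64}+\frac{10}{64}\right)h^2=-\frac{43}{64}h^2\le-\frac{43}{64}\varepsilon^2.$$

Since $43/64>2/3$, this proves (3.2). □

**REMARK.** Theorem 1 covers every choice of constants offered by Wong and Shen. In terms of $a=\exp(\tau/2)>1$, where $\tau$ is their truncation level, their constants are

$$c_1=\frac23-\frac{2a}{(a-1)^2},\qquad c_2=\frac4{27(512c_0+11)},\qquad c_3=2a,\qquad c_4=\frac{(2/3)^{5/2}}{512},$$

with $c_0=(a-1-\log a)/(1-1/a)^2$. Since $c_3>1$ and $c_4<2^{-10}$, condition (1.1) implies (3.1). Positivity of $c_1$ forces $a>4$, whence $c_0>3-\log4>1.6$ and $c_2<2^{-12}$. Since also $c_1<2/3$, inequality (3.2) implies (1.2).

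Wong and Shen remark that local entropies suffice, which saves a logarithmic factor in typical parametric models. That version follows by applying Theorem 1 to Hellinger balls.

**COROLLARY 1.** *Let $\varepsilon>0$ and $\mathscr F_n(s)=\{p\in\mathscr F_n:d^2(p,p_0)\le2s^2\}$. Suppose that, in place of* (3.1),

$$\int_{s^2/2^8}^{\sqrt2\,s}H^{1/2}(u,\mathscr F_n(s))\,du\le2^{-10}n^{1/2}s^2\qquad\text{for all }s\ge\varepsilon.$$

*Then the probability in* (3.2) *is at most $4\exp(-2^{-12}n\varepsilon^2)$.*

**PROOF.** Again put $t=2^{-12}n\varepsilon^2$ and assume that $e^t\ge2$. Let $s_j=2^{j/2}\varepsilon$. Each $p\in\mathscr F_n$ with $d(p,p_0)\ge\varepsilon$ satisfies $p\in\mathscr F_n(s_j)$ and $d(p,p_0)\ge s_j$ for one of the finitely many $j\ge0$ with $s_j\le\sqrt2$. Apply Theorem 1 to each class $\mathscr F_n(s_j)$ at level $s_j$. The probability in (3.2) is then at most

$$2\sum_{j\ge0}\exp(-2^jt)\le2\sum_{j\ge0}e^{-(j+1)t}\le4e^{-t}.\qquad\square$$

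## 4. Consequences for the MLE and sieve MLE.

For completeness, we recall how Wong and Shen (1995, Section 4) pass from the inequality to estimation. Only the constants are new here. Let $\eta\ge0$, and let $\hat p$ be an estimator with values in $\mathscr F_n$ such that

$$\prod_{i=1}^n\hat p(Y_i)\ge e^{-n\eta}\prod_{i=1}^np(Y_i)\qquad\text{for all }p\in\mathscr F_n.$$

For $0<\alpha\le1$, put $\rho_\alpha(p_0,q)=\alpha^{-1}\big(E[(p_0/q)^\alpha]-1\big)$.

**THEOREM 2.** *Suppose that $\varepsilon>0$ satisfies* (3.1).

(i) *If $p_0\in\mathscr F_n$ and $\eta\le2\varepsilon^2/3$, then*

$$P^*\big(d(\hat p,p_0)\ge\varepsilon\big)\le2\exp\big(-2^{-12}n\varepsilon^2\big).$$

(ii) *If $\eta\le\varepsilon^2/3$, then for every $\alpha\in(0,1]$ and every $q\in\mathscr F_n$ with $\rho_\alpha(p_0,q)<\infty$,*

$$P^*\big(d(\hat p,p_0)\ge\varepsilon\big)\le2\exp\big(-2^{-12}n\varepsilon^2\big)+\exp\big(-n\alpha\big[\varepsilon^2/3-\rho_\alpha(p_0,q)\big]\big).$$

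**PROOF.** In case (i), $\prod_i\hat p(Y_i)/p_0(Y_i)\ge\exp(-2n\varepsilon^2/3)$, so Theorem 1 applies. In case (ii), the same lower bound holds unless $\prod_ip_0(Y_i)/q(Y_i)>\exp(n\varepsilon^2/3)$. By Markov's inequality for the $\alpha$th power of this product, the exception has probability at most

$$\big(1+\alpha\rho_\alpha(p_0,q)\big)^n\exp(-n\alpha\varepsilon^2/3)\le\exp\big(-n\alpha\big[\varepsilon^2/3-\rho_\alpha(p_0,q)\big]\big).\qquad\square$$
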